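\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bT}{\mathbf{T}}
\DeclareMathOperator{\ev}{ev}
\title{\bf Solvability of Linear Delayed and Time-Advanced Stochastic Systems with Deterministic Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We study fully coupled linear forward-backward stochastic differential equations with bounded deterministic coefficients and finitely many delays, advances and lagged conditional expectations. No smallness, monotonicity or Hamiltonian structure is assumed. Such a system is well-posed in $L^2$ if and only if a deterministic Riccati equation has a regular solution (a stabilizing one, on an infinite horizon) and a boundary value problem for the mean is uniquely solvable. In spite of the delays, the Riccati equation takes its values among the subspaces of the finite-dimensional state space. On a finite horizon we also prove a Fredholm alternative. If there are as many conditions as unknowns, and the shifts and lags of the martingale integrand inside the diffusion are commensurate, then existence for all data implies uniqueness, and an a priori estimate implies existence. As applications, we answer a solvability question of Meng and Shi and characterize the solvability of convex Nash games of well-posed delayed backward equations under asymmetric information.

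\vspace{2mm}
\noindent{\bf Keywords:}\quad Forward-backward stochastic differential equation; time delay; time advance; Riccati equation; Fredholm alternative; asymmetric information

\section{Introduction}

Optimality conditions for stochastic systems with delay involve the past of the solution and forecasts of its future at the same time. When the state equation runs forward, the adjoint equation is an anticipated \emph{backward stochastic differential equation} (BSDE, for short); see \cite{PY09,CW10}. When the state equation is a BSDE with a time-delayed generator, in the sense of Delong and Imkeller \cite{DI10}, the adjoint equation is a time-advanced forward equation; see Chen and Huang \cite{CH15}.

Meng and Shi \cite{MS20} extended the backward linear-quadratic problem of Lim and Zhou \cite{LZ01} to delayed BSDEs. For a small delay, and under an algebraic constraint on the coefficients, they expressed the optimal control through a matrix Riccati equation with delay and two new linear systems. The first is a forward equation with both a delay and an advance (ASDDE, for short). The second, their \emph{delayed and time-advanced BSDE} (DABSDE, for short), is fully coupled and contains terms of all the forms
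\[
Y(t-\delta),\qquad Z(t-\delta),\qquad \E^{\F_t}[X(t+\delta)],\qquad \E^{\F_{t-\delta}}[X(t)].
\]
They assumed that it is solvable and left this as an open problem. They also proposed the study of the corresponding games. Behind both problems is one question: when is a linear system with such terms solvable, and does a finite-dimensional Riccati equation decide it?

Without delay, the link between solvability and Riccati equations is classical; see Yong \cite{Yong99}, Ma et al. \cite{MWZZ15}, and, in discrete time, \cite{XZX18,JL19}. With delay, there are sufficient conditions, typically of smallness or monotonicity type; see \cite{CWY12,CH15} and the recent papers \cite{AM26,Wu26}. There are also explicit solutions for particular structures. The closest to our work are those of Ma, Xu and Zhang \cite{MXZ20}, for a class of delayed forward-backward equations, and of Ye and Shi \cite{YS25}, for a game with asymmetric delayed information. Games of BSDEs with asymmetric information and no delay are treated in \cite{WXX18}. We know of no necessary and sufficient condition for general coupled systems with delays and advances.

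This paper gives one. The coefficients are bounded and deterministic. The delays and advances are finitely many arbitrary real numbers, and each component of the Brownian motion may be observed with its own lag. Our results are the following.
\begin{itemize}
\item Well-posedness is equivalent to the regular solvability of a deterministic Riccati equation, together with the unique solvability of a problem for the mean. On an infinite horizon the Riccati solution must also be stabilizing. Its values are subspaces of the state space $\R^m$, and it yields a formula for the solution. See Theorem \ref{thm1}.
\item On a finite horizon, under a dimension count and a commensurability condition, the system behaves like a square matrix. Existence for all data, an a priori estimate, and well-posedness are equivalent, and a finite-dimensional scheme converges whenever they hold. See Theorem \ref{thm2}. The It\^o integral is not a compact operator, and this alternative can fail with random coefficients (Remark \ref{sharp}).
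\item Both theorems apply to the DABSDE for every delay. We deduce that it is well-posed for small delays, which is the setting of \cite{MS20}, and not always for larger ones. They also decide when a convex Nash game of a well-posed delayed BSDE has an equilibrium for all data. Finally, we exhibit a system which is ill-posed on long horizons without delay, and which an arbitrarily small delay makes well-posed on every finite horizon. See Section 6.
\end{itemize}

The method is to expand the solution in Wiener chaos. The chaos kernels are indexed by a tree, and the problem on a subtree depends on its root only through the last time at which each noise acted. A subtree is attached to its parent by a single vector of $\R^m$, which is why the Riccati equation is finite-dimensional. Several ingredients are borrowed. Chaos expansions of forward equations are standard \cite{LR06}, and the first chaos corresponds to the moving-average method for rational expectations models \cite{Wh83}. Riccati equations have long been viewed as equations for subspaces \cite{Sh86}. The proof of Theorem \ref{thm2} uses Halmos' notion of quasidiagonality \cite{Ha70} and a variant of the toy Fock space \cite{At03}.

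Section 2 formulates the problem and Section 3 states the main results. Section 4 studies the Riccati equation, and Section 5 completes the proofs. Section 6 contains the applications.

\section{Preliminaries}

Let $0<T\le\infty$ and let $W=(W_1,\dots,W_d)$ be a standard Brownian motion. Let $\F^j_t$ be the augmented filtration of $W_j$, taken to be trivial for $-\infty\le t\le0$. For a \emph{lag} $\theta\in[0,\infty]^d$ put
\[
\mathcal G^\theta_t:=\F^1_{t-\theta_1}\vee\dots\vee\F^d_{t-\theta_d},\qquad \F_t:=\mathcal G^0_t .
\]
We write $L^2_\F$ for the square integrable progressive processes on $(0,T)$, and extend them by zero outside this interval. A \emph{mixed operator} is an operator on $L^2_\F$ of the form
\begin{equation}\label{mixed}
(\mathcal Ax)(t)=\sum_{l=1}^{\ell}A^l(t)\,\E\big[x(t+\tau_l)\,\big|\,\mathcal G_t^{\theta^l}\big],
\end{equation}
where the \emph{shifts} $\tau_l$ are real numbers and the $A^l$ are bounded, Borel, deterministic matrix functions. Infinite lags give partial information and mean-field terms.

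Given mixed operators $\mathcal A,\mathcal B,\mathcal C_j,\mathcal D_j$ and deterministic matrices $G\in\R^{p\times m}$, $H\in\R^{k\times m}$, consider
\begin{equation}\label{sys}\left\{\begin{aligned}
dU&=[\mathcal AU+\mathcal BZ+f]\,dt+\sum_{j=1}^d[\mathcal C_jU+\mathcal D_jZ+g_j]\,dW_j,\\
GU(0)&=\eta,\qquad HU(T)=\xi .
\end{aligned}\right.\end{equation}
Here $U$ is $\R^m$-valued and $Z$ is $\R^q$-valued. The \emph{data} are $\eta\in\R^p$, $f,g_j\in L^2_\F$ and $\xi\in L^2(\F_T;\R^k)$. Any of $p,k,q$ may be zero, and $k=0$ when $T=\infty$. A forward-backward system is obtained with $U=(X,Y)$. Prescribed trajectories outside $[0,T]$ are absorbed in $f$ and $g$.

Solutions are sought in the Hilbert space $\mathcal X$ of pairs $(U,Z)$, with $dU=U^0dt+\sum_jV_jdW_j$, such that
\[
\|(U,Z)\|^2_{\mathcal X}:=|U(0)|^2+\E\int_0^T\big(|U|^2+|U^0|^2+|V|^2+|Z|^2\big)dt<\infty .
\]
Each pair in $\mathcal X$ solves (\ref{sys}) for exactly one choice of data, denoted by $\bT(U,Z)$. The operator $\bT$ is bounded. We call (\ref{sys}) \emph{well-posed} if it has a unique solution for all data. In that case $\bT^{-1}$ is bounded.

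Next we pass to chaos kernels. A \emph{letter} is a pair $s=(t,j)$, consisting of a time $t\in(0,T)$ and a type $j\in\{1,\dots,d\}$. A \emph{word} $\sigma=s_1\cdots s_n$ is a finite sequence of letters with increasing times. The set $\Gamma$ of words carries Lebesgue measure in the times and counting measure in the types, and the empty word $\emptyset$ has mass one. Put $\Gamma^+=\Gamma\setminus\{\emptyset\}$. The expansion in iterated It\^o integrals is a unitary map $\xi\mapsto(\xi_\sigma)$ from $L^2(\F_T)$ onto $L^2(\Gamma)$; see \cite[Chapter 1]{Nu06}.

The \emph{state} of a word is the vector $\rho=\rho(\sigma)$ whose entry $\rho_j$ is the last time of type $j$ in $\sigma$, or $-\infty$ if there is none. We write
\[
o=\rho(\emptyset),\qquad |\rho|=\max(0,\rho_1,\dots,\rho_d),\qquad I_\rho=(|\rho|,T)\times\{1,\dots,d\}.
\]
For $s=(t,j)\in I_\rho$, let $\rho s$ be $\rho$ with its $j$th entry replaced by $t$. Thus $\rho(\sigma s)=\rho(\sigma)s$. If $d=1$, a state other than $o$ is just a time. A property holds \emph{for a.e. $\rho$} if it holds at $\rho(\sigma)$ for a.e. $\sigma\in\Gamma^+$. By Fubini's theorem it then holds at $\rho s$ for a.e. $s\in I_\rho$, both for $\rho=o$ and for a.e. $\rho$.

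To the operator (\ref{mixed}) we associate the operators on $L^2(|\rho|,T)$ given by
\begin{equation}\label{Arho}
(A_\rho u)(t)=\sum_{l=1}^\ell A^l(t)\,\mathbf 1\{\rho_j\le t-\theta^l_j\text{ for all }j\}\;u(t+\tau_l),
\end{equation}
where $u$ is extended by zero outside $(|\rho|,T)$. Define $B_\rho,C_\rho,D_\rho$ in the same way. The last two collect all types $j$ and take values in $L^2(I_\rho;\R^m)$. Let $\mathcal H_\rho=H^1(|\rho|,T;\R^m)\times L^2(|\rho|,T;\R^q)$, with
\[
\ev(u,z):=u(|\rho|),\qquad \|(u,z)\|^2:=|u(|\rho|)|^2+\|u\|_{L^2}^2+\|\dot u\|_{L^2}^2+\|z\|_{L^2}^2 .
\]

\begin{mylem}\label{chaos}
The chaos expansion identifies $\mathcal X$ isometrically with the space of square integrable families $(u_\sigma,z_\sigma)\in\mathcal H_{\rho(\sigma)}$, $\sigma\in\Gamma$. System (\ref{sys}) is equivalent to $Gu_\emptyset(0)=\eta$ together with the following equations for a.e. $\sigma\in\Gamma$, where $\rho=\rho(\sigma)$:
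\begin{equation}\label{tree}\left\{\begin{aligned}
&\dot u_\sigma=A_\rho u_\sigma+B_\rho z_\sigma+f_\sigma,\qquad Hu_\sigma(T)=\xi_\sigma,\\
&\ev(u_{\sigma s},z_{\sigma s})=(C_\rho u_\sigma+D_\rho z_\sigma+g_\sigma)(s),\qquad\text{a.e. }s\in I_\rho .
\end{aligned}\right.\end{equation}
\end{mylem}

\begin{proof}
Conditioning on $\mathcal G^\theta_t$ keeps the kernels of the words with $\rho_j\le t-\theta_j$ for all $j$, and annihilates the others. Hence $L^2_\F$ corresponds to the families $x_\sigma\in L^2(|\rho(\sigma)|,T)$, and $(\mathcal Ax)_\sigma=A_{\rho(\sigma)}x_\sigma$. Integration in $dt$ acts on each kernel, and integration in $dW_j$ appends a letter of type $j$. So the kernels of an It\^o process satisfy
\[
\dot u_\sigma=U^0_\sigma,\qquad u_\emptyset(0)=U(0),\qquad u_{\sigma(t,j)}(t)=V_{j,\sigma}(t).
\]
Conversely, these formulas define $U^0$, $U(0)$ and $V$ from any square integrable family. Both assertions follow.
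\end{proof}

All spaces indexed by $\rho$ embed in fixed separable Hilbert spaces, through extension by zero and $u\mapsto(u(|\rho|),u,\dot u)$. The operators above are weakly Borel in $\rho$. By the Borel functional calculus, so are the inverses and the kernel and range projections formed from them below. We use this without further comment.

\section{Solvability Criteria and Representation of the Solution}

Let $\rho\mapsto\Lambda(\rho)$, $\rho\ne o$, be a Borel family of subspaces of $\R^m$. Let $P(\rho)$ be the orthogonal projection onto $\Lambda(\rho)$, and $P^\perp=I-P$. For each state $\rho$, consider the deterministic problem for $(u,z)\in\mathcal H_\rho$:
\begin{equation}\label{det}\left\{\begin{aligned}
&\dot u=A_\rho u+B_\rho z+f,\qquad Hu(T)=\xi,\\
&(C_\rho u+D_\rho z+g)(s)\in\Lambda(\rho s),\qquad\text{a.e. }s\in I_\rho .
\end{aligned}\right.\end{equation}
Here $f\in L^2(|\rho|,T;\R^m)$, $g\in L^2(I_\rho;\R^m)$ and $\xi\in\R^k$. The \emph{Riccati equation} of (\ref{sys}) is
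\begin{equation}\label{ric}
\Lambda(\rho)=\big\{u(|\rho|):\ (u,z)\text{ solves (\ref{det}) with }(f,g,\xi)=0\big\},\qquad\text{a.e. }\rho .
\end{equation}
Its right side involves $\Lambda$ only at states later than $\rho$, so it is a backward equation. The \emph{mean problem} is (\ref{det}) at $\rho=o$ with the added condition $Gu(0)=\eta$. We call it \emph{uniquely solvable} if it has exactly one solution for all $(\eta,f,g,\xi)$.

\begin{mydef}
A solution of (\ref{ric}) is \emph{regular} if there is a constant $\kappa$ with the following property. For a.e. $\rho$, all $(f,g,\xi)$ and all $v\in\R^m$, problem (\ref{det}) has exactly one solution with $P(\rho)u(|\rho|)=P(\rho)v$, and its norm is at most $\kappa(|v|+\|f\|+\|g\|+|\xi|)$. We denote this solution by $\mathcal R_\rho(v,f,g,\xi)$.
\end{mydef}

A regular solution defines two $m\times m$ matrix kernels $K$ and $L$ by
\begin{equation}\label{KL}\begin{aligned}
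K(\rho,s)v&=(C_\rho u+D_\rho z)(s),\quad\text{where }(u,z)=\mathcal R_\rho(v,0,0,0),\\
\int_{I_\rho}L(\rho,s)g(s)\,ds&=\ev\mathcal R_\rho(0,0,g,0).
\end{aligned}\end{equation}

\begin{mydef}
A regular solution is \emph{stabilizing} if there are bounded, Borel, positive semi-definite matrix functions $M_1,M_2$ such that, for a.e. $\rho$,
\begin{equation}\label{lyap}\begin{aligned}
M_1(\rho)&\ge I+\int_{I_\rho}K(\rho,s)^\top M_1(\rho s)K(\rho,s)\,ds,\\
M_2(\rho)&\ge I+\int_{I_\rho}L(\rho,s)M_2(\rho s)L(\rho,s)^\top ds .
\end{aligned}\end{equation}
\end{mydef}

The first main result needs no assumption beyond the setting of Section 2.

\begin{mythm}\label{thm1}
{\rm(i)} Let $T<\infty$. System (\ref{sys}) is well-posed if and only if (\ref{ric}) has a regular solution for which the mean problem is uniquely solvable. Up to null sets there is at most one regular solution, and $\dim\Lambda(\rho)=m-k$.

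{\rm(ii)} Let $T=\infty$. System (\ref{sys}) is well-posed if and only if (\ref{ric}) has a regular stabilizing solution for which the mean problem is uniquely solvable. Up to null sets there is at most one regular stabilizing solution.

{\rm(iii)} When (\ref{sys}) is well-posed, its solution is obtained as follows, with $\rho=\rho(\sigma)$. The backward equation
\begin{equation}\label{back}
b_\sigma=\ev\mathcal R_\rho(0,f_\sigma,g_\sigma,\xi_\sigma)-\int_{I_\rho}L(\rho,s)\,b_{\sigma s}\,ds,\qquad\sigma\in\Gamma^+,
\end{equation}
has a unique solution in $L^2(\Gamma^+;\R^m)$, given by its Neumann series. Put $\tilde g_\sigma(s)=g_\sigma(s)-b_{\sigma s}$. Then $(u_\emptyset,z_\emptyset)$ solves the mean problem with data $(\eta,f_\emptyset,\tilde g_\emptyset,\xi_\emptyset)$, and the other kernels are given recursively by
\begin{equation}\label{forw}\begin{aligned}
a_{\sigma s}&=(C_\rho u_\sigma+D_\rho z_\sigma+\tilde g_\sigma)(s),&&\sigma\in\Gamma,\\
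(u_\sigma,z_\sigma)&=\mathcal R_\rho(a_\sigma,f_\sigma,\tilde g_\sigma,\xi_\sigma),&&\sigma\in\Gamma^+ .
\end{aligned}\end{equation}
\end{mythm}

\begin{Remark}
To see why (\ref{ric}) is a Riccati equation, take $d=1$ and
\[
dX=(a_1X+a_2Y+a_3Z)dt+(c_1X+c_2Y+c_3Z)dW,\qquad dY=(b_1X+b_2Y+b_3Z)dt+ZdW .
\]
Suppose that $\Lambda(t)=\{y=\Pi(t)x\}$ and that $I-\Pi c_3$ is invertible. The constraint in (\ref{det}) determines $z$, and the invariance of $\Lambda$ under the resulting flow reads
\[
\dot\Pi+\Pi(a_1+a_2\Pi)-b_1-b_2\Pi+(\Pi a_3-b_3)(I-\Pi c_3)^{-1}\Pi(c_1+c_2\Pi)=0 .
\]
This is the usual decoupling equation; compare \cite{Yong99}. An example with delay is solved in Proposition \ref{example}.
\end{Remark}

For the second result we introduce two assumptions.

\vspace{1mm}
\noindent\textbf{(A1)} $T<\infty$, $p+k=m$ and $q=kd$.

\noindent\textbf{(A2)} The shifts and the finite entries of the lags which occur in $\mathcal D_1,\dots,\mathcal D_d$ are integer multiples of one number $\delta>0$.
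\vspace{1mm}

The dimension count in \textbf{(A1)} holds for every forward-backward system with $p$ forward and $k$ backward components. Assumption \textbf{(A2)} does not restrict $\mathcal A$, $\mathcal B$ or $\mathcal C_j$. It holds automatically if the diffusion depends on $Z$ only through $Z(t)$.

\begin{mythm}\label{thm2}
Let \textbf{(A1)} and \textbf{(A2)} hold. The following are equivalent.
\begin{description}
\item[(i)] System (\ref{sys}) has at least one solution for all data.
\item[(ii)] There is a constant $c$ such that $\|(U,Z)\|_{\mathcal X}\le c\,\|\bT(U,Z)\|$ for all $(U,Z)\in\mathcal X$.
\item[(iii)] System (\ref{sys}) is well-posed.
\item[(iv)] Equation (\ref{ric}) has a regular solution for which the mean problem is uniquely solvable.
\end{description}
Moreover, the smallest singular values of the finite square Galerkin systems (\ref{galerkin}) converge. The limit is positive if and only if (i)--(iv) hold, and then the Galerkin solutions converge in $\mathcal X$ to the solution of (\ref{sys}).
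\end{mythm}

\begin{Remark}\label{sharp}
The alternative fails for $T=\infty$. The equation $dX=(X+f)dt+g\,dW$, $X(0)=\eta$, satisfies (ii) by It\^o's formula, but it has no solution in $\mathcal X$ for $\eta=1$, $f=g=0$.

It also fails for $T<\infty$ if $H$ is allowed to be bounded and random. The following example is a Toeplitz operator on the holomorphic martingales of \cite{Va80}. Let $d=2$ and $\mathsf W=W_1+iW_2$. Let $M$ be the process $\int_0^t(T-r)^{-1/2}d\mathsf W(r)$, stopped when it reaches the unit circle. This happens before $T$, so $h=M(T)$ has modulus one. Consider the complex system
\[
dX=Z_1\,d\mathsf W,\qquad dY=Z_2\,d\overline{\mathsf W},\qquad X(0)=0,\qquad Y(T)-\bar hX(T)=\xi .
\]
In real dimensions $m=q=4$ and $p=k=2$. The other data can be absorbed in $\xi$. Write $\xi=\E\xi+\xi_++\xi_-$, where $\xi_+$ and $\xi_-$ are integrals against $\mathsf W$ and $\overline{\mathsf W}$. Since $[\mathsf W,\mathsf W]=0$ and $M$ is bounded, $X(t)=-M(t)\E^{\F_t}\xi_+$ and $Y(t)=\E\xi+\E^{\F_t}\xi_-$ give a solution. Thus (i) holds. But $(X,Y)=(M,1)$ solves the homogeneous system.
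\end{Remark}

The proofs of Theorems \ref{thm1} and \ref{thm2} are given in Section 5.

\section{Existence and Uniqueness for the Riccati Equation}

Let $\Gamma_\rho$ be the set of words, including $\emptyset$, whose times all exceed $|\rho|$. Give $\gamma\in\Gamma_\rho$ the state $\rho\gamma$ obtained by applying its letters to $\rho$ in turn. Let $\mathcal X_\rho$ be the space of square integrable families $x=(x_\gamma)_{\gamma\in\Gamma_\rho}$ with $x_\gamma\in\mathcal H_{\rho\gamma}$, and put $\ev x=\ev x_\emptyset$. Equations (\ref{tree}), written on $\Gamma_\rho$, define uniformly bounded operators
\[
\bT_\rho:\ x\longmapsto y=(f_\gamma,g_\gamma,\xi_\gamma)_{\gamma\in\Gamma_\rho}.
\]
In particular $\bT=(G\ev,\bT_o)$.

Sorting words by their first letter, write $x=((u,z),(x^s))$ and $y=((f,g,\xi),(y^s))$, where $s\in I_\rho$ and $x^s\in\mathcal X_{\rho s}$. Then $\bT_\rho x=y$ means
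\begin{equation}\label{split}\left\{\begin{aligned}
&\dot u=A_\rho u+B_\rho z+f,\qquad Hu(T)=\xi,\\
&\bT_{\rho s}x^s=y^s,\qquad\ev x^s=(C_\rho u+D_\rho z+g)(s),\qquad\text{a.e. }s\in I_\rho .
\end{aligned}\right.\end{equation}

\begin{mypro}\label{nec}
Let $T\le\infty$ and let (\ref{sys}) be well-posed. Then $\Lambda(\rho):=\ev(\ker\bT_\rho)$ is a regular stabilizing solution of (\ref{ric}), and its mean problem is uniquely solvable.
\end{mypro}

\begin{proof}
\emph{Step 1: estimates on subtrees.} Let $c=\|\bT^{-1}\|$. We claim that, for a.e. $\rho$ and all $x,y$,
\begin{equation}\label{two}
\|x\|^2\le c^2\big(|\ev x|^2+\|\bT_\rho x\|^2\big),\qquad\|y\|\le c\,\|\bT_\rho^*y\| .
\end{equation}
Fix $n\ge1$. A word of length at least $n$ factors uniquely as $\sigma\gamma$, with $\sigma$ of length $n$ and $\gamma\in\Gamma_{\rho(\sigma)}$. Take a square integrable family $x^\sigma\in\mathcal X_{\rho(\sigma)}$ and extend it by zero to the shorter words. By (\ref{tree}), the data of this element of $\mathcal X$ are $\bT_{\rho(\sigma)}x^\sigma$ on the words of length at least $n$, and $g_{\sigma'}(s)=\ev x^{\sigma's}$ on the words $\sigma'$ of length $n-1$. All other data vanish. So the first inequality holds after integration in $\sigma$.

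Next, solve (\ref{sys}) with data supported on the words of length at least $n$, and restrict the solution to those words. This gives a right inverse of $\int^\oplus\bT_{\rho(\sigma)}d\sigma$ of norm at most $c$. So the square of the second inequality also holds after integration in $\sigma$. Multiplying the families by indicator functions of $\sigma$, and using separability, we obtain (\ref{two}).

\emph{Step 2: admissible initial values.} Fix $\rho$ satisfying (\ref{two}). By the first inequality, $\ev:\ker\bT_\rho\to\Lambda(\rho)$ is a bijection whose inverse has norm at most $c$. By the second, $\bT_\rho$ has a right inverse of norm at most $c$. Hence
\[
\Theta_\rho y:=P^\perp(\rho)\ev x,\qquad\text{where }\bT_\rho x=y,
\]
does not depend on the choice of $x$, and $\|\Theta_\rho\|\le c$. For each $y$ and each $v\in\Lambda(\rho)$ there is exactly one $x$ with $\bT_\rho x=y$ and $P(\rho)\ev x=v$. It satisfies $\ev x=v+\Theta_\rho y$, so
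\begin{equation}\label{bound}
\|x\|\le c\big(|v|+(1+c)\|y\|\big).
\end{equation}

\emph{Step 3: the Riccati equation.} Take $y^s=0$ for all $s$ in (\ref{split}), and apply Step 2 at the states $\rho s$. The second line of (\ref{split}) can be solved for $(x^s)$ exactly when $(C_\rho u+D_\rho z+g)(s)\in\Lambda(\rho s)$ a.e. The family $(x^s)$ is then unique and square integrable. Thus $x\mapsto(u,z)$ is a bijection from the solutions of $\bT_\rho x=y$ onto the solutions of (\ref{det}).

For $y=0$ this proves (\ref{ric}). Together with Step 2 and (\ref{bound}) it proves regularity. The bijection also holds at $\rho=o$, where the invertibility of $\bT$ shows that the mean problem is uniquely solvable.

\emph{Step 4: the inequalities (\ref{lyap}).} For $v\in\R^m$, let $x\in\ker\bT_\rho$ satisfy $\ev x=P(\rho)v$, and define
\[
\langle M_1(\rho)v,v\rangle=\|x\|^2+|P^\perp(\rho)v|^2 .
\]
Then $M_1$ is bounded. We have $\|x\|^2\ge|P(\rho)v|^2+\int\|x^s\|^2ds$. Also $x^s\in\ker\bT_{\rho s}$ and $\ev x^s=K(\rho,s)v$, so $\|x^s\|^2=\langle M_1(\rho s)K(\rho,s)v,K(\rho,s)v\rangle$. This is the first inequality.

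Now let $y=((0,g,0),(y^s))$, and solve $\bT_\rho x=y$ with $P(\rho)\ev x=0$. Since $\ev x^s-\Theta_{\rho s}y^s\in\Lambda(\rho s)$, the pair $(u,z)$ solves (\ref{det}) with $g(s)$ replaced by $g(s)-\Theta_{\rho s}y^s$. Therefore
\[
\Theta_\rho y=\int_{I_\rho}L(\rho,s)\big(g(s)-\Theta_{\rho s}y^s\big)ds .
\]
This describes $\Theta_\rho$ on a closed subspace of its domain. It follows that
\[
\Theta_\rho\Theta_\rho^*\ge\int_{I_\rho}L(\rho,s)\big(I+\Theta_{\rho s}\Theta_{\rho s}^*\big)L(\rho,s)^\top ds .
\]
So $M_2(\rho)=I+\Theta_\rho\Theta_\rho^*$ satisfies the second inequality.
\end{proof}

In the rest of this section (\ref{sys}) need not be well-posed. Let $\Lambda$ be any regular solution. By (\ref{ric}), $\ev\mathcal R_\rho(v,0,0,0)=P(\rho)v$. Hence, for $v\in\Lambda(\rho)$ and $h\in L^2(I_\rho;\R^m)$,
\begin{equation}\label{init}
\ev\mathcal R_\rho(v,f,g-h,\xi)=v+\ev\mathcal R_\rho(0,f,g,\xi)-\int_{I_\rho}L(\rho,s)h(s)\,ds .
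\end{equation}
Define bounded operators on $L^2(\Gamma^+;\R^m)$ by
\[
(\mathbf Ka)_{\sigma s}=K(\rho(\sigma),s)a_\sigma,\qquad(\mathbf Lb)_\sigma=\int L(\rho(\sigma),s)b_{\sigma s}\,ds,
\]
with $\mathbf Ka=0$ on words of length one. For a.e. $\rho$, the same formulas with the states $\rho\gamma$ define operators on $L^2(\Gamma_\rho;\R^m)$, where now $\mathbf Ka$ is set to zero on the empty word.

\begin{mylem}\label{radius}
If $\Lambda$ is stabilizing, then $\mathbf K$ and $\mathbf L$ have spectral radius less than one on each of these spaces.
\end{mylem}

\begin{proof}
The norm $\|a\|_1^2=\int\langle M_1a_\sigma,a_\sigma\rangle d\sigma$, with $M_1$ evaluated at the state of $\sigma$, is equivalent to the $L^2$ norm. By (\ref{lyap}), $\|\mathbf Ka\|_1^2\le\|a\|_1^2-\|a\|^2$. So $\mathbf K$ is a strict contraction in this norm. Since $(\mathbf L^*b)_{\sigma s}=L(\rho(\sigma),s)^\top b_\sigma$, the same argument with $M_2$ applies to $\mathbf L^*$.
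\end{proof}

\begin{mypro}\label{uniq}
Every regular stabilizing solution satisfies $\Lambda(\rho)=\ev(\ker\bT_\rho)$ for a.e. $\rho$.
\end{mypro}

\begin{proof}
Let $x\in\ker\bT_\rho$. Write $\ev x_\gamma=a_\gamma+b_\gamma$, with $a_\gamma\in\Lambda(\rho\gamma)$ and $b_\gamma\perp\Lambda(\rho\gamma)$. By (\ref{tree}) and regularity, $x_\gamma=\mathcal R_{\rho\gamma}(a_\gamma,0,-h,0)$ with $h(s)=b_{\gamma s}$. Then (\ref{init}) gives $b=-\mathbf Lb$. By Lemma \ref{radius}, $b=0$, so $\ev x\in\Lambda(\rho)$.

Conversely, let $v\in\Lambda(\rho)$. Put $a=(I-\mathbf K)^{-1}(v\mathbf 1_{\{\emptyset\}})$ and $x_\gamma=\mathcal R_{\rho\gamma}(a_\gamma,0,0,0)$. Then $a_\gamma\in\Lambda(\rho\gamma)$ and $\ev x_\gamma=a_\gamma$. Hence $x\in\ker\bT_\rho$ and $\ev x=v$.
\end{proof}

We next show that on a finite horizon a regular solution is always stabilizing. Let $\mathsf P$ be multiplication by $P^\perp(\rho s)$ on $L^2(I_\rho;\R^m)$, and put $N_\rho=\mathsf PD_\rho$. Regularity says that
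\[
F_\rho(u,z):=\big(P(\rho)u(|\rho|),\ \dot u-A_\rho u-B_\rho z,\ \mathsf PC_\rho u+N_\rho z,\ Hu(T)\big)
\]
is an isomorphism of $\mathcal H_\rho$ onto $\Lambda(\rho)\times L^2\times\operatorname{ran}\mathsf P\times\R^k$, with uniformly bounded inverse.

\begin{mylem}\label{neutral}
Let $T<\infty$ and let $\Lambda$ be regular. For a.e. $\rho$, the operator $N_\rho$ is an isomorphism onto $\operatorname{ran}\mathsf P$. The operator $N_\rho^{-1}\mathsf P$ is bounded in the $L^1$, $L^2$ and $L^\infty$ norms, uniformly in $\rho$.
\end{mylem}

\begin{proof}
We complexify, drop the index $\rho$, and put $r=|\rho|$. Let $\tau_1,\dots,\tau_\ell$ be the shifts in $D$. By Dirichlet's approximation theorem there are $\lambda_n\to\infty$ with $e^{i\lambda_n\tau_l}\to1$ for every $l$. Let $e_n$ be multiplication by $e^{i\lambda_nt}$. Then $e_n\to0$ weakly and $\|Ne_n-e_nN\|\to0$.

Given $z$, the functions $u_n=\int_r^\cdot Be_nz\,dt$ tend to zero uniformly. So $F(u_n,e_nz)$ differs from $(0,0,e_nNz,0)$ by a term that tends to zero in norm. This gives $\|z\|\le\kappa\|Nz\|$.

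Given $g\in\operatorname{ran}\mathsf P$, the sequence $(u_n,z_n)=F^{-1}(0,0,e_ng,0)$ tends weakly to zero. Hence $u_n\to0$ uniformly and $Nz_n-e_ng\to0$. It follows that $Ne_n^{-1}z_n\to g$. Thus $N$ is an isomorphism onto $\operatorname{ran}\mathsf P$, with $\|N^{-1}\|\le\kappa$.

For the other two norms we adapt the classical argument for band matrices \cite{DMS84}. For a small $\varepsilon>0$ independent of $\rho$,
\[
N^{-1}\mathsf P=(N^*N)^{-1}N^*=\sum_{n\ge0}\Psi_n,\qquad\Psi_n=\varepsilon(I-\varepsilon N^*N)^nN^* .
\]
Here $\|\Psi_n\|\le C\vartheta^n$ in $L^2$, with $C$ and $\vartheta<1$ independent of $\rho$. The operator $\Psi_n$ is a sum of at most $(4n+3)^\ell$ operators $g\mapsto c_\tau(t)g(t+\tau)$ with distinct $\tau$. We take $c_\tau(t)=0$ unless both $t$ and $t+\tau$ lie in $(r,T)$. The term with shift $\tau$ is the limit, as $R\to\infty$, of the average of $e^{-i\lambda\tau}e^{-i\lambda\cdot}\Psi_ne^{i\lambda\cdot}$ over $|\lambda|\le R$. Therefore $\|c_\tau\|_\infty\le C\vartheta^n$. So the norm of $\Psi_n$ in $L^1$ and in $L^\infty$ is at most $C'(4n+3)^\ell\vartheta^n$, which is summable.
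\end{proof}

\begin{mypro}\label{finite}
Let $T<\infty$. Every regular solution is stabilizing and satisfies $\dim\Lambda(\rho)=m-k$ for a.e. $\rho$.
\end{mypro}

\begin{proof}
We keep the notation of the last proof. The operators (\ref{Arho}) are uniformly bounded in $L^1$ and in $L^\infty$. All constants $c$ below are independent of $\rho$.

If $(u,z)=\mathcal R_\rho(v,0,0,0)$, then $\|u\|_\infty\le c|v|$ and $z=-N^{-1}\mathsf PCu$. By Lemma \ref{neutral}, $\|z\|_\infty\le c|v|$. Hence the kernel $K$ is bounded.

Given $g$, put $z_0=-N^{-1}\mathsf Pg$ and $u_0=\int_r^\cdot Bz_0\,dt$. By Lemma \ref{neutral}, $\|u_0\|_\infty\le c\|g\|_{L^1}$. Moreover
\[
F\big((u_0,z_0)-\mathcal R_\rho(0,0,g,0)\big)=\big(0,\,-Au_0,\,\mathsf PCu_0,\,Hu_0(T)\big).
\]
Since $u_0(r)=0$, we obtain $|\ev\mathcal R_\rho(0,0,g,0)|\le c\|g\|_{L^1}$. Hence the kernel $L$ is bounded. If $|K|,|L|\le c_0$ and $\lambda=dc_0^2$, then $M_1(\rho)=M_2(\rho)=e^{\lambda(T-|\rho|)}I$ satisfy (\ref{lyap}).

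Finally, $F$ is a compact perturbation of $(u,z)\mapsto(0,\dot u-Bz,Nz,0)$. This operator has a kernel of dimension $m$ and a cokernel of dimension $\dim\Lambda(\rho)+k$. Since $F$ has index zero, the two numbers agree.
\end{proof}

\section{Proofs of Theorem \ref{thm1} and Theorem \ref{thm2}}

\begin{proof}[Proof of Theorem \ref{thm1}]
Necessity is Proposition \ref{nec}. The uniqueness and dimension statements follow from Propositions \ref{uniq} and \ref{finite}. For sufficiency we may assume, by Proposition \ref{finite}, that $\Lambda$ is regular and stabilizing. By Lemma \ref{radius}, $I+\mathbf L$ and $I-\mathbf K$ are inverted by their Neumann series. In particular (\ref{back}) has a unique solution.

Let $(u_\sigma,z_\sigma)$ be the kernels of a solution of (\ref{sys}). For $\sigma\ne\emptyset$, decompose $\ev(u_\sigma,z_\sigma)=a_\sigma+b_\sigma$ along $\Lambda(\rho(\sigma))$ and its orthogonal complement, and define $\tilde g$ from this $b$. The second line of (\ref{tree}) becomes the first line of (\ref{forw}). Since $a_{\sigma s}\in\Lambda(\rho s)$, the pair $(u_\sigma,z_\sigma)$ solves (\ref{det}) with data $(f_\sigma,\tilde g_\sigma,\xi_\sigma)$. For $\sigma\ne\emptyset$, regularity gives the second line of (\ref{forw}), and then (\ref{init}) gives (\ref{back}). So the data determine $b$, then $(u_\emptyset,z_\emptyset)$, and then all kernels by induction on the length. This proves uniqueness and (iii).

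For existence, define $b$ and the kernels as in (iii). Then $a=\mathbf Ka+a^0$ on words of each length. Here $a^0=a$ on words of length one. On the longer words, $a^0$ is obtained by replacing $a_\sigma$ with $0$ in the second line of (\ref{forw}) and substituting in the first. Regularity gives $a^0\in L^2(\Gamma^+)$. The recursion determines $a$ uniquely, so $a=(I-\mathbf K)^{-1}a^0\in L^2(\Gamma^+)$. By regularity again, the kernels define an element of $\mathcal X$. The constraint in (\ref{det}) gives $a_\sigma\in\Lambda(\rho(\sigma))$. Hence (\ref{init}) and (\ref{back}) give $\ev(u_\sigma,z_\sigma)=a_\sigma+b_\sigma$. Together with (\ref{forw}), this yields (\ref{tree}).
\end{proof}

For Theorem \ref{thm2}, we first write $\bT$ as an operator on a single space. Let
\[
(Jx)(t)=\int_0^tx\,dr,\qquad(S_jx)(t)=\int_0^tx\,dW_j .
\]
We use $w=(U(0),\alpha,V,Z)$ as coordinates on $\mathcal X$, where
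\[
U=U(0)+J(\alpha+\mathcal BZ)+\sum_jS_jV_j .
\]
We write $\xi=\E\xi+\sum_j\int_0^T\zeta_jdW_j$ and use $y=((\eta,\E\xi),f,g,\zeta)$ as coordinates for the data. By \textbf{(A1)}, both $w$ and $y$ range over
\[
\mathcal E=\R^m\oplus L^2_\F(0,T;\R^{m+md+q}).
\]
Both changes of coordinates are isomorphisms. The martingale integrand of $\int_0^Tx\,dt$ against $W_j$ is $S_j^*x$. So $y=\bT w$ reads
\begin{equation}\label{Tform}\begin{gathered}
\eta=GU(0),\qquad\E\xi=H\Big(U(0)+\E\int_0^T(\alpha+\mathcal BZ)dt\Big),\\
f=\alpha-\mathcal AU,\qquad g_j=V_j-\mathcal D_jZ-\mathcal C_jU,\qquad\zeta_j=H\big(V_j+S_j^*(\alpha+\mathcal BZ)\big).
\end{gathered}\end{equation}

\begin{mypro}\label{qd}
Let \textbf{(A1)} and \textbf{(A2)} hold. There are orthogonal projections $E_n$ of finite rank on $\mathcal E$ such that $E_n\to I$ strongly and $\|E_n\bT-\bT E_n\|\to0$.
\end{mypro}

\begin{proof}
\emph{Step 1: the entries of $\bT$.} Let $\rho$ range over the compact space $(\{-\infty\}\sqcup[0,T])^d$, in which $-\infty$ is an isolated point of each factor. Regard the operators (\ref{Arho}) as operators on $L^2(0,T)$. They depend on $\rho$ only through indicator functions of intervals whose endpoints are continuous in $\rho$. So they and their adjoints are strongly continuous in $\rho$.

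By (\ref{Tform}), $\bT$ is the sum of a finite rank operator and a matrix whose entries are finite sums of scalar operators of the following kinds.
\begin{description}
\item[(a)] $x\mapsto c(t)\E[x(t+\tau)|\mathcal G^\theta_t]$, where $\tau$ and the finite entries of $\theta$ lie in $\delta\mathbf Z$. These come from $\mathcal D_j$ and from the constants.
\item[(b)] $(x_\sigma)\mapsto(O_{\rho(\sigma)}x_\sigma)$, where $O_\rho$ is a compact operator on $L^2(|\rho|,T)$ and is norm continuous in $\rho$. These come from $\mathcal AJ$, $\mathcal AJ\mathcal B$, $\mathcal C_jJ$ and $\mathcal C_jJ\mathcal B$, since integration is compact on $L^2(0,T)$.
\item[(c)] $S_j^\varphi$ or its adjoint, where $\varphi_\rho\in L^2(|\rho|,T)$ is norm continuous in $\rho$. Here $(S^\varphi_jx)_{\sigma s}=x_\sigma(t)\varphi_{\rho(\sigma s)}$ if $s=(t,j)$, and the other kernels of $S_j^\varphi x$ vanish. These come from $\mathcal AS_j$, $\mathcal C_iS_j$, $S_j^*$ and $S_j^*\mathcal B$. The functions $\varphi_\rho$ are obtained by applying the entries of $A_\rho$, $C_\rho$, $I$ and $B_\rho^*$ to $\mathbf 1_{(|\rho|,T)}$.
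\end{description}

\emph{Step 2: the projections.} Put $h=2^{-n}\delta$, and call the intervals $[ih,(i+1)h)$ \emph{cells}. Choose a finite Borel partition of $[0,\delta)$ which refines the cells, and call the translates of its members by $\delta\mathbf Z$ \emph{atoms}. We choose it so that each atom lies inside or outside $[0,T)$, and so that each coefficient $c$ in (a) oscillates by at most $1/n$ on each atom inside. This is possible because only finitely many bounded functions on $[0,\delta)$ are involved. Null atoms are discarded.

Say that two times are \emph{in phase} if their cells differ by a multiple of $\delta$. Let $\Omega_\rho$ be the set of $t\in(|\rho|,T)$ which are in phase with no finite entry of $\rho$. Up to null sets it is a union of atoms, and it depends only on the cells of the entries of $\rho$. Its complement in $(|\rho|,T)$ has measure at most $d(T/\delta+1)h$. Let $Q_\rho$ be the orthogonal projection of $L^2(0,T)$ onto the functions which are constant on atoms and vanish outside $\Omega_\rho$. Then
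\begin{equation}\label{unif}
\sup_\rho\big\|Q_\rho\psi-\mathbf 1_{(|\rho|,T)}\psi\big\|\to0\qquad(n\to\infty),
\end{equation}
uniformly for $\psi$ in compact subsets of $L^2(0,T)$.

Call the empty word \emph{good}, and call $\sigma(t,j)$ good if $\sigma$ is good and $t\in\Omega_{\rho(\sigma)}$. The \emph{box} of a good word consists of the words with the same types whose times lie in the same atoms. The times of a good word lie in distinct cells. So there are finitely many boxes, each is a product of atoms, and each consists of good words. Moreover $Q_{\rho(\sigma)}$ is constant on each box. Define
\[
(E_nx)_\sigma=Q_{\rho(\sigma)}\big(\text{average of }x_{\sigma'}\text{ over the box of }\sigma\big)
\]
for good $\sigma$, and $(E_nx)_\sigma=0$ otherwise. Let $E_n$ be the identity on $\R^m$. This is an orthogonal projection of finite rank. For words of fixed length, the diameters of the boxes and the measure of the discarded pairs $(\sigma,t)$ tend to zero. Testing on continuous kernels, we see that $E_n\to I$ strongly.

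\emph{Step 3: the commutators.} Strong convergence takes care of the finite rank part. It is enough to approximate each operator in (a)--(c), with an error in norm that tends to zero, by one that commutes with $E_n$. Let $\hat\rho$ be $\rho$ with its finite entries rounded down to multiples of $h$.

In (a), replace $c$ by a function which is constant on atoms, at a cost of at most $1/n$. The resulting operator acts separately on each word, so it suffices to consider one box. Since $t$ and $t+\tau$ are in phase with the same points, the operator preserves $L^2(\Omega_\rho)$ and its orthogonal complement. For $t\in\Omega_\rho$, the points $t+\tau$ and $t-\theta_j$, with $\theta_j$ finite, avoid the cells of all finite entries of $\rho$. So on $L^2(\Omega_\rho)$ the operator is the same for all words in the box. There it translates atoms onto atoms and multiplies by a constant on each. Hence it commutes with $E_n$.

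In (b), replace $O_\rho$ by $Q_\rho O_{\hat\rho}Q_\rho$. This family is constant on boxes, so it commutes with $E_n$. The $O_\rho$ form a compact set of compact operators. By uniform continuity and (\ref{unif}), the error tends to zero uniformly in $\rho$.

In (c), replace $\varphi_\rho$ by $\varphi'_\rho=Q_\rho\varphi_{\hat\rho}$. Then
\[
\|S_j^\varphi-S_j^{\varphi'}\|\le\sup_\rho\|\varphi_\rho-\varphi'_\rho\|\to0
\]
by uniform continuity and (\ref{unif}). For $s=(t,j)$, the box of a good word $\sigma s$ is the product of the box of $\sigma$ and the atom of $t$. Therefore
\[
(E_nS_j^{\varphi'}x)_{\sigma s}=(E_nx)_\sigma(t)\,\varphi'_{\rho(\sigma s)}=(S_j^{\varphi'}E_nx)_{\sigma s}.
\]
If $\sigma s$ is not good, all three expressions vanish. Thus $S_j^{\varphi'}$ commutes with $E_n$, and so does its adjoint.
\end{proof}

The Galerkin system of order $n$ is
\begin{equation}\label{galerkin}
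\bT_nw_n=E_ny,\qquad w_n\in\operatorname{ran}E_n,\qquad\bT_n:=E_n\bT|_{\operatorname{ran}E_n}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm2}]
For an operator $\mathbf O$, put $\nu(\mathbf O)=\inf_{\|w\|=1}\|\mathbf Ow\|$. We have $\nu(\bT_n)\ge\nu(\bT)-\|E_n\bT-\bT E_n\|$. Testing on $E_nw$ for fixed $w$ gives $\limsup\nu(\bT_n)\le\nu(\bT)$. So $\nu(\bT_n)\to\nu(\bT)$ by Proposition \ref{qd}, and in the same way $\nu(\bT_n^*)\to\nu(\bT^*)$. A square matrix and its transpose have the same smallest singular value. Hence
\[
\nu(\bT)=\nu(\bT^*).
\]
Statement (i) is equivalent to $\nu(\bT^*)>0$, and (ii) to $\nu(\bT)>0$. So (i), (ii) and (iii) are equivalent. They are equivalent to (iv) by Theorem \ref{thm1}. When they hold, the inverses $\bT_n^{-1}$ exist and are uniformly bounded for large $n$. If $\bT w=y$, then $w_n-E_nw=\bT_n^{-1}E_n\bT(w-E_nw)\to0$.
\end{proof}

\section{Applications}

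We begin with the open problem of Meng and Shi. With initial time $0$, and with their $(\bar X,\Lambda,\Gamma)$ renamed $(X,Y,Z)$, the DABSDE \cite[(3.3)]{MS20} has the form
\begin{equation}\label{dab}\left\{\begin{aligned}
dX&=\big[a_1X+a_2\E^{\F_t}X(t+\delta)+a_3Y\big]dt+\big[a_4X+a_5\E^{\F_t}X(t+\delta)+a_6Z\big]dW,\\
dY&=\big[a_7Y+a_8Y(t-\delta)+a_9Z+a_{10}Z(t-\delta)+a_{11}(\E^{\F_{t-\delta}}X-X)\big]dt+ZdW,\\
X(0)&=a_0Y(0),\qquad Y(T)=-\xi .
\end{aligned}\right.\end{equation}
Here $T<\infty$, $d=1$, and the $a_i$ are bounded deterministic $n\times n$ matrices. As in Section 2, well-posedness refers to the system with arbitrary free terms.

\begin{mycor}\label{dabcor}
For every $\delta>0$, system (\ref{dab}) is well-posed if and only if its Riccati equation (\ref{ric}) has a regular solution for which the mean problem is uniquely solvable. If $|a_i|\le\kappa$ for all $i$, this holds whenever $\delta\le\delta_0$, where $\delta_0>0$ depends only on $\kappa$ and $T$. It can fail for larger delays.
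\end{mycor}

\begin{proof}
Assumptions \textbf{(A1)} and \textbf{(A2)} hold, so Theorem \ref{thm2} applies. For small $\delta$ we verify its condition (ii). Let $U=(X,Y)$, let $\varrho=\|\bT(U,Z)\|$, and put $\Delta(t)=\E^{\F_{t-\delta}}X(t)-X(t)$. If $\lambda\delta\le1$, a delay by $\delta$ increases $\E\int e^{\lambda t}|\cdot|^2dt$ by a factor of at most $e$. The same is true of an advance by $\delta$ and the weight $e^{-\lambda t}$. Choose $\lambda=\lambda(\kappa)\ge1$ large and let $\delta\le1/\lambda$. It\^o's formula for $e^{\lambda t}|Y|^2$ and for $e^{-\lambda t}|X|^2$, with Young's inequality, gives
\[
|Y(0)|+\|Y\|+\|Z\|\le c(\varrho+\|\Delta\|),\qquad\|X\|\le c\big(\varrho+|Y(0)|+\|Y\|+\|Z\|\big).
\]
Hence $\|(U,Z)\|_{\mathcal X}\le c(\varrho+\|\Delta\|)$, with $c=c(\kappa,T)$. Since conditional expectation is an orthogonal projection,
\[
\|\Delta\|^2\le\E\int_0^T|X(t)-X((t-\delta)^+)|^2dt\le2\delta\,\|(U,Z)\|^2_{\mathcal X}.
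\]
For small $\delta$ this term is absorbed, which proves (ii).

For the last assertion we use an obstruction of the kind found in \cite{DI10}. In the notation of \cite{MS20}, take $n=1$, $T=2\delta$, $\bar A=1/\delta$, $N=1$, and all other coefficients zero. Then $dY=-\delta^{-1}Y(t-\delta)dt+ZdW$, which forces $\E Y(T)=0$.
\end{proof}

\begin{Remark}
In \cite{MS20} the $a_i$ are built from a continuous solution $\Sigma\ge0$ of the delayed Riccati equation \cite[(3.1)]{MS20}, so they depend on $\delta$. They are nevertheless bounded uniformly for small $\delta$. Indeed, in their notation $0\le\Sigma\mathcal M^{-1}\le\Sigma$. So $\phi=\operatorname{tr}\Sigma$ satisfies $-\dot\phi\le c(1+\phi+\phi(\cdot-\delta))$, with $\phi(T)=0$ and $\phi=n$ on $[-\delta,0)$. Put $\lambda=8c$ and $\mu=\sup_{[0,T]}e^{\lambda t}\phi$. If $\lambda\delta\le1$, integration gives $8\mu\le(1+n)e^{\lambda T}+4\mu$. This bounds $\Sigma$, and hence the $a_i$. Thus, given such a $\Sigma$, the DABSDE is uniquely solvable under the standing assumptions of \cite{MS20}, without their constraint (3.5).
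\end{Remark}

Next consider the linear ASDDE, with $d=1$ and all lags equal to zero:
\begin{equation}\label{asdde}
dX=(\mathcal AX+f)dt+(\mathcal CX+g)dW,\qquad X(0)=\eta .
\end{equation}
States are now times $r$, and we write $r=0$ for the state $o$.

\begin{mycor}
{\rm(i)} For $T<\infty$, equation (\ref{asdde}) is well-posed if and only if the problems $\dot u=A_ru+f$, $u(r)=v$ are uniquely solvable in $H^1(r,T)$, with a uniform bound, for $r=0$ and a.e. $r\in(0,T)$. In particular, well-posedness does not depend on $\mathcal C$.

{\rm(ii)} For $T=\infty$ and constant coefficients, it is well-posed if and only if the problem with $r=0$ is uniquely solvable in $H^1(0,\infty)$ and the map
\[
\mathcal K:\ M\mapsto\int_0^\infty(C_0\Phi)(t)^\top M\,(C_0\Phi)(t)\,dt
\]
on symmetric matrices has spectral radius less than one. Here $\Phi\in H^1$ solves $\dot\Phi=A_0\Phi$, $\Phi(0)=I$.
\end{mycor}

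\begin{proof}
In (i), $k=0$ forces $\Lambda\equiv\R^m$, and the claim is Theorem \ref{thm1}(i). In (ii), suppose first that (\ref{asdde}) is well-posed. In the mean problem with $(\eta,f)=0$, the map $g\mapsto u$ is bounded into $H^1$, and $P^\perp g=-P^\perp C_0u$. So multiplication by $P^\perp$ is compact on every bounded interval, which forces $\Lambda\equiv\R^m$.

It remains to apply Theorem \ref{thm1}(ii) to this $\Lambda$. By translation invariance, regularity and the condition on the mean both reduce to unique solvability for $r=0$. Then $L=0$ and $K(r,t)=(C_0\Phi)(t-r)$. By iteration, (\ref{lyap}) has a bounded solution exactly when $\sum_n\mathcal K^n(I)$ converges. Since $\mathcal K$ preserves positivity, this is the stated condition.
\end{proof}

Part (ii) is a version, for equations with advances, of the mean-square stability criterion of \cite{AMR09}.

We now turn to games. Let $T<\infty$, and let $\mathsf A,\mathsf B_j,\mathsf C_i$ be operators of the form $x\mapsto A(t)x(t)+\bar A(t)x(t-\delta)$ with bounded deterministic coefficients. Finitely many players control
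\begin{equation}\label{state}
-dY=\Big[\mathsf AY+\sum_j\mathsf B_jZ_j+\sum_i\mathsf C_iv_i+f\Big]dt-\sum_jZ_jdW_j,\qquad Y(T)=\xi .
\end{equation}
Player $i$ has a lag $\theta^i\in[0,\infty]^d$. He chooses a $\mathcal G^{\theta^i}_t$-adapted control $v_i\in L^2_\F$ to minimize
\[
J_i=\langle G_iY(0)+2\eta_i,Y(0)\rangle+\E\int_0^T\big[\langle Q_iY+2q_i,Y\rangle+\langle R_iZ+2r_i,Z\rangle+\langle N_iv_i,v_i\rangle\big]dt .
\]
The weights are bounded, symmetric and deterministic, with $G_i,Q_i,R_i\ge0$ and $N_i\ge\varepsilon I$ for some $\varepsilon>0$. The data of the game are $\xi$, the vectors $\eta_i$, and the processes $f,q_i,r_i\in L^2_\F$. Its Hamiltonian system consists of (\ref{state}) and
\begin{equation}\label{ham}\left\{\begin{aligned}
dX_i&=[\mathsf A^*X_i+Q_iY+q_i]dt+\sum_j[\mathsf B_j^*X_i+(R_iZ+r_i)_j]dW_j,\\
X_i(0)&=G_iY(0)+\eta_i,\qquad v_i(t)=-N_i(t)^{-1}\E\big[(\mathsf C_i^*X_i)(t)\,\big|\,\mathcal G_t^{\theta^i}\big],
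\end{aligned}\right.\end{equation}
where $(\mathsf A^*x)(t)=A(t)^\top x(t)+\E^{\F_t}[\bar A(t+\delta)^\top x(t+\delta)]$. After eliminating the $v_i$, this is a system (\ref{sys}) which satisfies \textbf{(A1)} and \textbf{(A2)}.

\begin{mycor}\label{games}
Suppose that the uncontrolled equation (\ref{state}) is well-posed; this holds for every $\delta$ if $\bar A=0$. The game has an open-loop Nash equilibrium for all data if and only if the Riccati equation of (\ref{state})--(\ref{ham}) has a regular solution for which the mean problem is uniquely solvable. The equilibrium is then unique and is given by Theorem \ref{thm1}(iii). These conditions hold, for arbitrary lags, if $G_i,Q_i,R_i$ do not depend on $i$.
\end{mycor}

\begin{proof}
If $\bar A=0$, then $\Lambda\equiv\{0\}$ reduces (\ref{det}) for the uncontrolled equation to $z=-g$ and an ordinary terminal value problem. So Theorem \ref{thm1} gives well-posedness.

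Let $X$ solve $dX=(\mathsf A^*X+\hat q)dt+\sum_j(\mathsf B_j^*X+\hat r_j)dW_j$. Let $(Y',Z')$ solve the uncontrolled equation with free term $f'$ and terminal value $0$. It\^o's formula gives
\begin{equation}\label{dual}
\E\int_0^T\langle X,f'\rangle dt=\langle X(0),Y'(0)\rangle+\E\int_0^T\big[\langle\hat q,Y'\rangle+\langle\hat r,Z'\rangle\big]dt .
\end{equation}
Taking $f'=X$ yields an a priori estimate for $X$. So the adjoint equation is well-posed by Theorem \ref{thm2}. Taking $f'=\mathsf C_iv_i'$ in (\ref{dual}) shows that the gradient of $J_i$ in $v_i$ is $2N_iv_i+2\E[\mathsf C_i^*X_i|\mathcal G_t^{\theta^i}]$. By convexity, equilibria correspond bijectively to solutions of (\ref{state})--(\ref{ham}).

The data of the game exhaust the data of this system, since a free term in the diffusion of $Y$ is removed by translating $Z$. Theorem \ref{thm2} now gives the equivalence and the uniqueness.

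Suppose finally that $G_i,Q_i,R_i$ do not depend on $i$. Then $J_i$ is the sum of a common convex quadratic functional, the term $\E\int\langle N_iv_i,v_i\rangle dt$, and an affine functional of the controls. So the gradients above are the partial gradients of one coercive convex functional, and its minimizer is an equilibrium.
\end{proof}

Finally, we solve the Riccati equation in an example where the delay is the reason for well-posedness.

\begin{mypro}\label{example}
Let $0<\beta<1$, $\delta\ge0$ and $T<\infty$. Consider the scalar system, with arbitrary free terms,
\[
dX=Ydt+\E^{\F_t}[X(t+\delta)]\,dW,\qquad dY=\beta Z(t-\delta)dt+ZdW,
\]
with $X(0)=\eta$ and $Y(T)-X(T)=\xi$.
\begin{description}
\item[(i)] If $\delta=0$, it is well-posed if and only if $T<\beta^{-1}\log\frac1{1-\beta}$.
\item[(ii)] If $0<\delta<1$, it is well-posed for every $T$.
\item[(iii)] If $\delta\ge1$, it is well-posed if and only if $T<1$.
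\end{description}
\end{mypro}

\begin{proof}
Define a continuous function $w$ backward from $w(T)=1$, for as long as it is positive, by
\begin{equation}\label{w}
\dot w=1\quad\text{for }t>T-\delta,\qquad\dot w=1-\beta\,\frac{(w+\delta)^2}{w}\quad\text{for }t<T-\delta .
\end{equation}
Suppose that $w>0$ on $[t_0,T]$. We claim that $\Lambda(r)=\{(x,y):x=w(r)y\}$ is a regular solution there.

The homogeneous constraint in (\ref{det}) is $x(t+\delta)=w(t)z(t)$. After eliminating $z$, the problem at $r$ is the planar system
\[
\dot x=y,\qquad\dot y=\frac{\beta x}{w(t-\delta)}\,\mathbf 1_{\{t>r+\delta\}},
\]
which has bounded coefficients. If $r\ge T-\delta$, its flow takes $\Lambda(r)$ to the line $x=y$ at time $T$. Otherwise it takes $\Lambda(r)$ to the line $x=(w(r)+\delta)y$ at time $r+\delta$. After that time, (\ref{w}) says that the flow preserves the moving line $x=(w(t-\delta)+\delta)y$, which is again $x=y$ at time $T$. This proves (\ref{ric}). Free terms only add a forcing term to the planar system, so variation of constants gives regularity. If $t_0=0$, the mean problem is uniquely solvable because $w(0)\ne0$. Hence the system is well-posed if $w>0$ on $[0,T]$.

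Suppose instead that $w(t)\to0$ as $t\downarrow t_*$, for some $t_*\ge0$. A regular solution on $(0,T)$ would agree with $\Lambda$ on $(t_*,T)$, by uniqueness on each interval $(t_0,T)$ with $t_0>t_*$. But there $|N_rz|=w|z|/\sqrt{1+w^2}$ pointwise, which contradicts Lemma \ref{neutral}. So the system is not well-posed.

If $\delta=0$, then $w(t)=\beta^{-1}[1-(1-\beta)e^{\beta(T-t)}]$, which gives (i). If $\delta\ge1$, then $w(t)=1-(T-t)$, which gives (iii). If $0<\delta<1$, the right side of the second equation in (\ref{w}) is negative for $0<w\le\beta\delta^2$ and grows linearly for large $w$. So $w$ exists on $[0,T]$ and $w\ge\min(1-\delta,\beta\delta^2)$. This gives (ii).
\end{proof}

\section{Concluding Remarks}

For linear systems with bounded deterministic coefficients and finitely many delays, advances and information lags, well-posedness is decided by a Riccati equation with values among the subspaces of $\R^m$ and by a problem for the mean. Under \textbf{(A1)} and \textbf{(A2)}, it follows either from existence for all data or from an a priori estimate. We do not know whether \textbf{(A2)} can be removed from Theorem \ref{thm2}; it is not used in Theorem \ref{thm1}. For random coefficients, Remark \ref{sharp} shows that the alternative needs further hypotheses, and the chaos kernels are no longer coupled only along the tree. A criterion for that case remains open.

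\begin{thebibliography}{99}
\bibitem{AM26} A. Aman, C. Manga, Asymptotic properties for fully coupled delayed forward-backward stochastic differential equations. arXiv:2606.19925, 2026.
\bibitem{AMR09} J. A. D. Appleby, X. Mao, M. Riedle, Geometric Brownian motion with delay: mean square characterisation. \emph{Proc. Amer. Math. Soc.}, 137, 339--348, 2009.
\bibitem{At03} S. Attal, Approximating the Fock space with the toy Fock space. \emph{S\'eminaire de Probabilit\'es XXXVI}, Lecture Notes in Math. 1801, 477--491, 2003.
\bibitem{CH15} L. Chen, J. Huang, Stochastic maximum principle for controlled backward delayed system via advanced stochastic differential equation. \emph{J. Optim. Theory Appl.}, 167, 1112--1135, 2015.
\bibitem{CW10} L. Chen, Z. Wu, Maximum principle for the stochastic optimal control problem with delay and application. \emph{Automatica}, 46, 1074--1080, 2010.
\bibitem{CWY12} L. Chen, Z. Wu, Z. Yu, Delayed stochastic linear-quadratic control problem and related applications. \emph{J. Appl. Math.}, Article ID 835319, 2012.
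\bibitem{DI10} {\L}. Delong, P. Imkeller, Backward stochastic differential equations with time delayed generators: results and counterexamples. \emph{Ann. Appl. Probab.}, 20, 1512--1536, 2010.
\bibitem{DMS84} S. Demko, W. F. Moss, P. W. Smith, Decay rates for inverses of band matrices. \emph{Math. Comp.}, 43, 491--499, 1984.
\bibitem{Ha70} P. R. Halmos, Ten problems in Hilbert space. \emph{Bull. Amer. Math. Soc.}, 76, 887--933, 1970.
\bibitem{JL19} S. Ji, H. Liu, Solvability of finite state forward-backward stochastic difference equations. arXiv:1907.03231, 2019.
\bibitem{LZ01} A. E. B. Lim, X. Y. Zhou, Linear-quadratic control of backward stochastic differential equations. \emph{SIAM J. Control Optim.}, 40, 450--474, 2001.
\bibitem{LR06} S. V. Lototsky, B. L. Rozovskii, Wiener chaos solutions of linear stochastic evolution equations. \emph{Ann. Probab.}, 34, 638--662, 2006.
\bibitem{MWZZ15} J. Ma, Z. Wu, D. Zhang, J. Zhang, On well-posedness of forward-backward SDEs: a unified approach. \emph{Ann. Appl. Probab.}, 25, 2168--2214, 2015.
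\bibitem{MXZ20} T. Ma, J. Xu, H. Zhang, A new approach for solving delayed forward and backward stochastic differential equations. arXiv:2008.03488, 2020.
\bibitem{MS20} W. Meng, J. Shi, Linear quadratic optimal control problems of delayed backward stochastic differential equations. arXiv:2008.02594, version of August 2020.
\bibitem{Nu06} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer, 2006.
\bibitem{PY09} S. Peng, Z. Yang, Anticipated backward stochastic differential equations. \emph{Ann. Probab.}, 37, 877--902, 2009.
\bibitem{Sh86} M. A. Shayman, Phase portrait of the matrix Riccati equation. \emph{SIAM J. Control Optim.}, 24, 1--65, 1986.
\bibitem{Va80} N. Th. Varopoulos, The Helson--Szeg\H{o} theorem and $A_p$-functions for Brownian motion and several variables. \emph{J. Funct. Anal.}, 39, 85--121, 1980.
\bibitem{WXX18} G. Wang, H. Xiao, J. Xiong, A kind of LQ non-zero sum differential game of backward stochastic differential equation with asymmetric information. \emph{Automatica}, 97, 346--352, 2018.
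\bibitem{Wh83} C. H. Whiteman, \emph{Linear Rational Expectations Models: A User's Guide}. University of Minnesota Press, 1983.
\bibitem{Wu26} H. Wu, Extended MF-AFBSDDEswCN and stochastic optimal controls of linear system. arXiv:2609.19779, 2026.
\bibitem{XZX18} J. Xu, H. Zhang, L. Xie, General linear forward and backward stochastic difference equations with applications. \emph{Automatica}, 96, 40--50, 2018.
\bibitem{YS25} Y. Ye, J. Shi, Linear-quadratic non-zero sum differential game with asymmetric delayed information. arXiv:2510.21152, 2025.
\bibitem{Yong99} J. Yong, Linear forward-backward stochastic differential equations. \emph{Appl. Math. Optim.}, 39, 93--119, 1999.
\end{thebibliography}

\end{document}
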